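# Exact Risk and Sample Complexity of Testing Conditional Independence using Stochastic Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery is only as reliable as the independence test it calls. For discrete data, Marx and Vreeken proposed the test SCI and showed that, on fixed domains, it is an $L_2$ consistent estimator of conditional mutual information. They left open whether its sample complexity is sub-linear, as their experiments suggested.

We determine the worst-case risk of SCI up to universal constants, for every sample size, all domain sizes and every moment. We also find its worst-case mean squared error up to a factor $1+o(1)$, in the whole range in which it is uniformly consistent. For tested variables with $k\ge l$ values and a conditioning variable with $m$ values, this range is $n/(klm)\to\infty$. Further, we settle the open question with matching upper and lower bounds: the sample complexity is sub-linear for the type I error, but *not* for the type II error. On uniform data, as $l\to\infty$, the type I error falls from one to zero at $n=km\sqrt{l\log l/(6-4\log 2)}$.

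## 1 Introduction

Algorithms for causal discovery remove the edge between $X$ and $Y$ when they find a set $Z$ with $X\perp Y\mid Z$ (Spirtes et al., 2000). As variables are added to $Z$, the contingency table grows and the sample does not. A useful guarantee must therefore say how the errors depend on the domain sizes.

As an example, let $X$ and $Y$ take 20 values each, and let $Z$ consist of two more such variables. The table has 160 000 entries. Knowing that a test is consistent tells us nothing about its behaviour on 10 000 samples.

In this paper we study SCI (Marx and Vreeken, 2019), which compares the code length of $X$ given $Z$ to that of $X$ given $Y$ and $Z$. The main theorem of Marx and Vreeken states that $\mathrm{SCI}/n$ converges in $L_2$ to the conditional mutual information (CMI), for a fixed distribution and without a rate. From simulations on uniform data, they further suggest that $35+2kl^{2/3}(m+1)$ samples control the type I error, where $k\ge l$ and $m$ are the domain sizes of $X$, $Y$ and $Z$. They leave a proof of a sub-linear bound to future work.

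More is known about other statistics. Canonne et al. (2018) and Seyfried et al. (2025) construct sub-linear testers, and Kim et al. (2023) show that the asymptotic $\chi^2$ and $G$ tests are sub-optimal. Friedman and Yakhini (1996) and Zuk et al. (2006) analyse description length scores with penalties that count parameters. Closest to our analysis are Bhattacharyya et al. (2021) and Agrawal (2020). The former bound the sample complexity of the plug-in CMI test. The latter bounds the moment generating function of the empirical divergence, a result that we use and that Guo and Richardson (2021) refine. None of these covers SCI, whose threshold depends on the data.

We replace consistency by an exact statement. With $d=klm$, the worst-case root mean squared error of $\mathrm{SCI}/n$ has the order
$$
\min\Big\{\log l,\ \log\Big(1+\frac dn\Big)+\frac dn\log\Big(1+\frac nd\Big)+\frac{\log l}{\sqrt n}\Big\}
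$$
for all $n,k,l,m$ (Theorem 3). Whenever this tends to zero, we also obtain the leading constant (Theorem 4).

Importantly, the error is asymmetric. Underestimation is governed by $klm$, and overestimation essentially by $km$. This leads to the exact order of both sample complexities (Theorem 5), and shows that the factor $l^{2/3}$ in the suggested bound can be replaced by a constant. Last, we locate the sample size at which the original decision rule becomes reliable (Theorem 6).

To keep the main text short, we prove the lemmas in Appendix A.

## 2 Conditional Independence Testing

In this section we fix the notation and collect what we need about CMI.

We observe $n$ i.i.d. samples $(X_i,Y_i,Z_i)$ from a distribution $P$ on $\{1,\dots,k\}\times\{1,\dots,l\}\times\{1,\dots,m\}$. We assume w.l.o.g. that $k\ge l\ge2$, and put $d=klm$. We call $P$ a *null* if $X\perp Y\mid Z$. Counts are written $n_z$, $n_{yz}$ and $n_{xz}$.

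Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences, and a subscript as in $c_\eta$ marks a dependence. The constants in $\asymp$ and $O(\cdot)$ are universal.

**Definition 1** *The information density is $\iota=\log\frac{P(X\mid Y,Z)}{P(X\mid Z)}$. Its mean is $I=I(X;Y\mid Z)$. We write $V(P)$ for its variance, $V^*=\sup_PV(P)$, and $L$ for the sum of $\iota$ over the sample.*

Both $I$ and its plug-in estimate $\hat I$ lie in $[0,\log l]$. Under a null, $L=0$. Two families of distributions will serve for lower bounds.

**Example 1** *Under $Q_\pi$, $Z$ is constant and $X=Y$. The common value is $1$ with probability $1-\pi$, and otherwise uniform on $\{2,\dots,l\}$. Here $I=\pi\log\frac{l-1}{\pi}+(1-\pi)\log\frac1{1-\pi}$, so that $dI/d\pi\ge\log l$ for $\pi\le1/3$.*

*Under $P_\theta$, $Z$ is uniform and independent of $(X,Y)$, and $X$ is uniform on the first $k'=l\lfloor k/l\rfloor\ge k/2$ values. With probability $\theta$ we set $Y\equiv X \pmod l$, and otherwise we draw $Y$ uniformly. As $\theta$ runs from $0$ to $1$, $I$ runs continuously from $0$ to $\log l$.*

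The fluctuations of $L$ depend only on the smaller domain.

**Lemma 1** *Let $I\le J\le\log l$ with $J>0$, and let $\Lambda=\log(l/J)$. If $|\theta|\le1/(2\Lambda)$, then $\log\mathbb E e^{\theta(\iota-I)}\le8\Lambda J\theta^2$.*

For $J=\log l$ we have $\Lambda\le2\log l$. Integrating the Chernoff bound gives
$$
\|L-nI\|_q\le C(\sqrt{nq}+q)\log l\qquad(q\ge1).\tag{1}
$$
Since $V(Q_{1/3})=\frac29\log^2(2l-2)$, it follows that $V^*\asymp\log^2l$.

## 3 Stochastic Complexity for Multinomials

The stochastic complexity of a sequence of length $s$ over $b\ge2$ symbols is its code length under the normalized maximum likelihood (NML) distribution (Shtarkov, 1987). It equals $s\hat H+R_b(s)$. Here $\hat H$ is the empirical entropy, and the *regret* $R_b(s)$ is the logarithm of the sum of the maximized likelihoods of all sequences of length $s$.

Throughout, $a=b-1$. Mononen and Myllymäki (2008) show that
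$$
e^{R_b(s)}=\sum_{j=0}^s\binom sj\frac{a(a+1)\cdots(a+j-1)}{s^j}.
$$
The rising factorials are the moments of a gamma variable $G$ with shape $a$ and rate $1$, and hence
$$
R_b(s)=\log\mathbb E\,(1+G/s)^s.\tag{2}
$$
We use Eq. (2) to define $R_b$ for real $s>0$. It is increasing, and continuous at $0$ with $R_b(0)=0$.

We will compare the regret to the function
$$
\varphi(t)=\log\Big(1+\frac1t\Big)+\frac{\log(1+t)}t=\int_t^\infty\frac{\log(1+u)}{u^2}\,du.\tag{3}
$$
While $\varphi$ is decreasing, $t\varphi(t)$ is increasing, concave, and lies between $\log(1+t)$ and $1+\log(1+t)$.

The size of the regret on large alphabets is known (Orlitsky and Santhanam, 2004; Szpankowski and Weinberger, 2012), and Marx and Vreeken state its concavity. We need its curvature.

**Lemma 2** *For all $s>0$,*

*(a) $\dfrac{a}{4s(s+a)}\le-R_b''(s)\le\dfrac a{s(s+a)}$,*

*(b) $0\le R_b'(s)\le a/(2s)$,*

*(c) $R_b(s)\le s\varphi(s/a)$ and $|R_b(s)-\frac a2\log(1+s/a)|\le2a$.*

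Now let the sequence be i.i.d. from $p$, with empirical distribution $\hat p$, and define
$$
D=s\,\mathrm{KL}(\hat p\,\|\,p),\qquad B=R_b(s)-D,\qquad r_b(s,p)=\mathbb EB.
$$
The *redundancy* $B$ is the log-likelihood ratio of $p$ against the NML distribution, so $r_b\ge0$. We have
$$
\mathbb Ee^{-B}\le1\qquad\text{and}\qquad\mathbb Ee^{D/2}\le2^a.\tag{4}
$$
The first bound holds because NML is a probability distribution, and underlies the no-hypercompression inequality (Grünwald, 2007). The second is the case $\theta=1/2$ of the bound $\mathbb Ee^{\theta D}\le(1-\theta)^{-a}$ for $0\le\theta<1$ (Agrawal, 2020, Theorem I.3). It implies $\|D\|_2\le Cb$.

Unlike the regret, the expected redundancy starts out quadratically in $s$, with coefficient $\kappa=\frac32-\log2$.

**Lemma 3** *The following hold for all $b\ge2$, all $p$ and all integers $s\ge0$.*

*(a) $\mathbb ED\le a$ and $|r_b(s,p)-\frac a2\log(1+s/a)|\le3a$.*

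*(b) For each $\gamma\in(0,1)$ there is a $\tau=\tau(\gamma)\in(0,\frac1{10}]$ such that*
$$
r_b(s,p)\ge\begin{cases}(1-\gamma)\kappa\, s(s-1)/b&\text{if }s\le\tau b,\\ c_\gamma\, b\log(1+s/b)&\text{if }s\ge\max\{2,\tau b\}.\end{cases}
$$

*(c) $\operatorname{Var}B\le Cb\,r_b(s,p)$.*

*(d) For uniform $p$, which we drop from the notation, $r_b(2)\ge c/b$ and*
$$
r_b(s)\le\frac{3s(s-1)}{2b},\qquad\Big|r_b(s)-\frac{\kappa s(s-1)}b\Big|\le\frac{4s^2(s-1)}{b^2}.
$$

### 3.1 Conditional Stochastic Complexity

Factorized NML (Silander et al., 2008) encodes $X$ separately for each value of the conditioning variable:
$$
S(X\mid Z)=n\hat H(X\mid Z)+\mathcal R(X\mid Z),\qquad\mathcal R(X\mid Z)=\sum_zR_k(n_z).
$$
We write $D(X\mid Z)$ and $B(X\mid Z)$ for the corresponding sums of $D$ and $B$, with $p=P(X=\cdot\mid z)$. Given the conditioning values the summands are independent, so $\mathbb Ee^{-B(X\mid Z)}\le1$. The same notation applies to other conditioning variables. Lemma 2(c) and Jensen's inequality give
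$$
\mathcal R(X\mid Z)\le n\varphi\big(\tfrac n{km}\big),\qquad\mathcal R(X\mid Y,Z)\le n\varphi\big(\tfrac nd\big).\tag{5}
$$

Let $\Delta_X=\mathcal R(X\mid Y,Z)-\mathcal R(X\mid Z)$, and define $\Delta_Y$ symmetrically. Theorem 1 of Marx and Vreeken says that $\Delta_X\ge0$. We can now determine it within a factor of four.

**Theorem 1** *On every data set, $\frac14W_X\le\Delta_X\le W_X$, where*
$$
W_X=\sum_{i=1}^n\Big[\varphi\Big(\frac{n_{Y_iZ_i}}{k-1}\Big)-\varphi\Big(\frac{n_{Z_i}}{k-1}\Big)\Big].
$$
*The symmetric statement holds for $\Delta_Y$.*

**Proof:** Let $a=k-1$ and $F(s)=s\varphi(s/a)$, so that $F''(s)=-a/(s(s+a))$. By Lemma 2(a), both $R_k-F/4$ and $F-R_k$ are concave. They vanish at zero and are hence sub-additive. Apply this to $n_z=\sum_yn_{yz}$, and note that $W_X=\sum_{y,z}F(n_{yz})-\sum_zF(n_z)$. □

## 4 Stochastic Complexity based Conditional Independence

With these tools in place, we turn to the test itself. We consider the factorized version, which Marx and Vreeken recommend, and treat the quotient version in Appendix A.5.

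**Definition 2** *Let $T_X=S(X\mid Z)-S(X\mid Y,Z)$, let $T_Y$ be its symmetric counterpart, and let $\Delta=\min\{\Delta_X,\Delta_Y\}$. Then*
$$
\mathrm{SCI}=\max\{T_X,T_Y\}=n\hat I-\Delta,
$$
*and the test rejects independence if $\mathrm{SCI}>0$.*

Theorem 2 of Marx and Vreeken states that $\mathrm{SCI}\le0$ under every null. Its proof uses $I$ in place of $\hat I$, and it does not carry over to samples.

**Example 2** *Let $X$ and $Y$ be independent fair coins, $m=1$ and $n=2$. With probability $1/4$ the two samples differ in both coordinates, and then $\mathrm{SCI}=R_2(2)=\log\frac52>0$.*

### 4.1 Deviations of Factorized SCI

From $n\hat H(X\mid Z)=-\sum_i\log P(X_i\mid Z_i)-D(X\mid Z)$ we obtain
$$
n\hat I=L+D(X\mid Y,Z)-D(X\mid Z),\qquad T_X=L+B(X\mid Z)-B(X\mid Y,Z).\tag{6}
$$

Call the samples that share a value of $Z$ a *stratum*. For $T_X$, the values of $Y$ split each stratum into *cells*. In every stratum pick a largest cell, of size $n_z^*$. Let $D^*$ be the sum of $D$ over the picked cells, and $B'$ the sum of $B$ over all other cells. Since $D(X\mid Z)\ge0$,
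$$
T_X-L\le\sum_zA_z+D^*-B',\qquad A_z:=R_k(n_z)-R_k(n_z^*)\le\frac{k-1}2\log\frac{n_z}{n_z^*},\tag{7}
$$
where the last step is Lemma 2(b). Empty strata contribute zero. The same holds for $T_Y$, with $(X,k)$ and $(Y,l)$ exchanged.

**Theorem 2** *Let $U=\min\{n\varphi(\frac n{km}),\ \frac52km\log l\}$. For every $P$ and $t>0$,*
$$
\Pr\big(\mathrm{SCI}\le L-n\varphi(n/d)-t\big)\le e^{-t},\qquad\Pr\big(\mathrm{SCI}\ge L+U+2t\big)\le2e^{-t}.
$$

**Proof:** By Eqs. (5) and (6),
$$
B(X\mid Z)-n\varphi(n/d)\le T_X-L\le n\varphi\big(\tfrac n{km}\big)-B(X\mid Y,Z).
$$
By Markov's inequality, each of the two redundancies is at most $-t$ with probability at most $e^{-t}$. As $\mathrm{SCI}\ge T_X$, this gives the first claim. The upper bound also holds for $T_Y$, because $l\le k$. This gives the second claim when $U$ equals its first term.

For the other term, condition on all $(Y_i,Z_i)$, which makes the cells independent. By Eqs. (4) and (7), and since $n_z\le ln_z^*$,
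$$
\mathbb Ee^{(T_X-L)/2}\le(2l^{1/4})^{(k-1)m}\le l^{\frac54(k-1)m}.
$$
For $T_Y$ we get $k^{\frac54(l-1)m}$, which is no larger, as $\log x/(x-1)$ is decreasing. Markov's inequality and a union bound finish the proof. □

In particular, rejecting when $\mathrm{SCI}\ge U+2\log(2/\alpha)$ has level $\alpha$ at every sample size.

### 4.2 Properties of SCI

Next, we determine the risk. For the lower bound we need that $\Delta_X$ and $\Delta_Y$ can be large simultaneously.

**Lemma 4** *If $n-1\ge1000\,m\sqrt l$, then $\mathbb E\Delta\ge cn\min\{\log l,\varphi(n/d)\}$ under every $P_\theta$.*

**Theorem 3** *For all $n,m\ge1$, $k\ge l\ge2$ and $q\ge1$,*
$$
\sup_P\Big\|\frac{\mathrm{SCI}}n-I\Big\|_q\asymp\min\Big\{\log l,\ \varphi\Big(\frac nd\Big)+\sqrt{\frac qn}\,\log l\Big\}.
$$

**Proof:** We have $-n\log l\le T_Y\le\mathrm{SCI}\le n\log l$, since $R_l(s)\le sR_l(1)=s\log l$ for integer $s$. The error is therefore at most $2\log l$. Theorem 2 gives $\|\mathrm{SCI}-L\|_q\le n\varphi(n/d)+Cq$. Together with Eq. (1), which we need only for $q\le n$, this proves the upper bound.

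For the lower bound we first use a two-point argument, as is standard for entropy (Wu and Yang, 2016). Let $\pi_0=\frac16$ and $\pi_1=\pi_0+\frac16\min\{1,\sqrt{q/n}\}$. Then
$$
\mathrm{KL}(Q_{\pi_1}^n\|Q_{\pi_0}^n)\le\tfrac{36}5n(\pi_1-\pi_0)^2\le q/5.
$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). Hence, under one of the two distributions, any estimator errs by at least $\frac12(\pi_1-\pi_0)\log l$ with probability at least $\frac14e^{-q/5}$. Its risk is thus at least $c\min\{1,\sqrt{q/n}\}\log l$.

It remains to obtain the lower bound $c\min\{\log l,\varphi(n/d)\}$. Consider $P_1$, under which $\hat I\le\log l=I$, and let $\nu=(n-1)/m$. If $\nu\ge1000\sqrt l$, the absolute bias is at least $\mathbb E\Delta/n$, and Lemma 4 applies.

Otherwise we use $\mathrm{SCI}\le n\hat H(Y\mid Z)\le\sum_i\log\min\{l,n_{Z_i}\}$ and distinguish three cases.

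- If $l$ exceeds a large universal constant, Jensen's inequality shows that the absolute bias is at least $\log l-\log(1+\nu)\ge\frac14\log l$.
- If $l$ is below this constant and $m\ge2$, then $\nu\le C$. The absolute bias is at least $\Pr(n_{Z_1}=1)\log l\ge e^{-2\nu}\log l$.
- If $l$ is below this constant and $m=1$, then $n\le C$, and the two-point bound already gives $c\log l$. □

Since $\log l\le\sqrt d$, it follows that $\mathrm{SCI}/n$ is uniformly $L_2$ consistent if and only if $n/d\to\infty$. In all of this range we can give the leading constant.

**Theorem 4** *Let $f=(k-1)(l-1)m$. As $n/d\to\infty$, uniformly in $k$, $l$ and $m$,*
$$
\sup_P\mathbb E\Big(\frac{\mathrm{SCI}}n-I\Big)^2=(1+o(1))\Big[\Big(\frac f{2n}\log\frac nd\Big)^2+\frac{V^*}n\Big].
$$

**Proof:** Define the deterministic quantity
$$
\bar\Delta_X=\frac{k-1}2\sum_z\Big[\sum_y\log\Big(1+\frac{nP(y,z)}{k-1}\Big)-\log\Big(1+\frac{nP(z)}{k-1}\Big)\Big]\ge0.
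$$
Define $\bar\Delta_Y$ symmetrically, and let $\bar\Delta$ be the smaller of the two.

A binomial $N$ with mean $\mu$ satisfies $\mu\,\mathbb E\frac1{1+N}\le1$, and so $\mathbb E\frac{a+\mu}{a+N}\le2$ for $a\ge1$. From $\log^2x\le x+1/x-2$ we get $\|\log\frac{a+N}{a+\mu}\|_2\le1$. Applying Lemma 2(c) to every regret term yields $\|\Delta-\bar\Delta\|_2\le Cd$. By Eqs. (4) and (6), also $\|n\hat I-L\|_2\le Cd$. Thus, for every $P$,
$$
\|\mathrm{SCI}-nI\|_2=\sqrt{\bar\Delta^2+nV(P)}+O(d).\tag{8}
$$
Since $d/4\le f\le d$, the remainder is $o(f\log\frac nd)$.

In each bracket of $\bar\Delta_X$, the term of the most likely $y$ and the subtracted term sum to a value in $[-\log l,0]$. Jensen's inequality for the other $(l-1)m$ terms gives $\bar\Delta\le\frac f2\log(1+n/f)$. This proves the upper bound.

For the lower bound, let $\xi=1/\log(n/d)$, let $u$ be the uniform distribution, and let $\tilde P=(1-\xi)P+\xi u$. Then $\tilde P(y,z)\ge\xi/(lm)$ and $\tilde P(x,z)\ge\xi/(km)$. The same grouping of terms shows that under $\tilde P$,
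$$
\bar\Delta\ge\frac f2\log\frac{\xi n}d-d=(1-o(1))\frac f2\log\frac nd.
$$

It remains to check that mixing preserves the variance. On the support of $P$, the information densities of $\tilde P$ and $P$ differ by a signed sum of four terms $\log(1+w)$. There is one term for each of the marginals on $XYZ$, $XZ$, $YZ$ and $Z$, with $w=\xi u/((1-\xi)P)$ evaluated on that marginal. As $\log^2(1+w)\le w$ and $\mathbb E_Pw\le2\xi$,
$$
\sqrt{V(\tilde P)}\ge\sqrt{1-\xi}\,\big(\sqrt{V(P)}-4\sqrt{2\xi}\big).
$$
Choose $P$ with $V(P)\ge(1-\xi)V^*$, recall that $V^*\ge c$, and apply Eq. (8) to $\tilde P$. □

### 4.3 Sample Complexity

We now turn to the two errors of the test. Marx and Vreeken evaluate the type I error through the event that $\mathrm{SCI}/n$ reaches a tolerance $\epsilon$. We do the same, but over all nulls.

**Definition 3** *Let $n_{\rm I}(\epsilon,\delta)$ be the least $n_0$ such that $\Pr(\mathrm{SCI}\ge n\epsilon)\le\delta$ for all $n\ge n_0$ and all nulls. Let $n_{\rm II}(\epsilon,\delta)$ be the least $n_0$ such that $\Pr(\mathrm{SCI}\le0)\le\delta$ for all $n\ge n_0$ and all $P$ with $I\ge\epsilon$.*

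**Theorem 5** *There are universal $\epsilon_0,\delta_0>0$ such that for $0<\epsilon\le\epsilon_0$, $0<\delta\le\delta_0$, $k\ge l\ge2$ and $m\ge2$,*
$$
n_{\rm I}\asymp\frac{km\log\min\{l,1/\epsilon\}+\log(1/\delta)}\epsilon,\qquad n_{\rm II}\asymp\frac{klm\log(1/\epsilon)+\log(l/\epsilon)\log(1/\delta)}\epsilon.
$$
*Only the lower bound on $n_{\rm I}$ uses $m\ge2$.*

**Proof:** *Upper bounds.* We have $\varphi(t)\le\epsilon/8$ for $t\ge C\log(1/\epsilon)/\epsilon$. The bound on $n_{\rm I}$ thus follows from Theorem 2 with $L=0$ and $t=\log(2/\delta)$.

If $I\ge\epsilon$, Lemma 1 with $J=I$ and $\theta=-1/(64\Lambda)$ gives
$$
\Pr\big(L\le\tfrac34nI\big)\le\exp\Big(-\frac{n\epsilon}{512\log(l/\epsilon)}\Big).
$$
Now use Theorem 2 with $t=n\epsilon/8$. Once $n$ exceeds $C$ times the claimed order of $n_{\rm II}$, we even have $\mathrm{SCI}>nI/2$ with probability at least $1-\delta$.

*Lower bound on $n_{\rm I}$.* Consider a stratum of probability $\pi=\lambda k/n$ in which $X$ and $Y$ are independent and uniform. By Eq. (6), it contributes
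$$
\mathbb Er_k(N)-l\,\mathbb Er_k(N'),\qquad N\sim\mathrm{Bin}(n,\pi),\quad N'\sim\mathrm{Bin}(n,\pi/l),\tag{9}
$$
to $\mathbb ET_X$. Let $2\le M\le l$ and $n\ge km\sqrt M$. We make two choices of $\lambda$.

First, Lemma 3(d) implies $r_k(s)=\binom s2r_k(2)+O(s(s-1)(s-2)/k^2)$. Hence Eq. (9) is at least
$$
\binom n2\pi^2\Big(1-\frac1l\Big)r_k(2)-C\lambda^3k\ge c\lambda^2k-C\lambda^3k.
$$
This is at least $ck$ for a small universal $\lambda\le1$.

Second, let $M$ exceed a large constant and take $\lambda=\sqrt M$. Then $N\ge\lambda k/2$ with probability at least $1/2$, so $\mathbb Er_k(N)\ge ck\log M$ by Lemma 3(a). On the other hand, $l\,\mathbb Er_k(N')\le\frac32k\lambda^2/l\le\frac32k$.

For every $M$, one of the two choices therefore makes Eq. (9) at least $ck\log M$. Take $m-1$ such strata, and put the remaining mass on a stratum in which $X$ and $Y$ are constant. This last stratum contributes zero, so we have a null with
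$$
\mathbb E\,\mathrm{SCI}\ge\mathbb ET_X\ge c_1km\log M.\tag{10}
$$

Now set $M=\min\{l,1/\epsilon\}$ and $n=\lfloor c_1km\log M/(2\epsilon)\rfloor$, which exceeds $km\sqrt M$ if $\epsilon_0$ is small. Then $U\le Ckm\log M$, by the second term of $U$ if $M=l$ and by the first otherwise. Theorem 2 gives $\|\mathrm{SCI}_+\|_2\le Ckm\log M$ for the positive part. By Eq. (10) and the Paley–Zygmund inequality, $\Pr(\mathrm{SCI}\ge n\epsilon)\ge c>\delta_0$. This yields the first term of $n_{\rm I}$.

The second term matters only if $\log(1/\delta)\ge Cl$ for a large $C$. Let $s$ be the largest even integer not above $\frac13\log(1/\delta)$, and let $n=\lfloor s/(2\epsilon)\rfloor$. Let $X$ and $Y$ be independent fair coins in a stratum of probability $s/n$, and constant elsewhere. With probability at least $e^{-s}4^{-s}>\delta$, this stratum consists of exactly $s/2$ samples $(1,1)$ and $s/2$ samples $(2,2)$. In that case
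$$
T_Y=s\log2+R_l(s)-2R_l(s/2)\ge s\big(\log2-\varphi(s/l)\big)\ge s/2\ge n\epsilon.
$$

*Lower bound on $n_{\rm II}$.* Take a $P_\theta$ with $I=\epsilon$, and let $c_2$ be the constant of Lemma 4. Put $c_3=c_2^2/16$, $n=\lfloor c_3d\log(1/\epsilon)/\epsilon\rfloor$ and $\Phi=n\varphi(n/d)$. For small $\epsilon_0$ we have $n\ge d/\epsilon$ and $c_3\log(1/\epsilon)\ge1$, and Lemma 4 gives $\mathbb E\Delta\ge c_2\Phi$. As $0\le\Delta\le\Phi$, it follows that $\Pr(\Delta\ge c_2\Phi/2)\ge c_2/2$.

By Eq. (6) and Lemma 3(a),
$$
\mathbb E\,n\hat I\le n\epsilon+d\le2c_3d\log(1/\epsilon)\le2c_3\Phi.
$$
Markov's inequality gives $\Pr(n\hat I>c_2\Phi/2)\le c_2/4$. Hence $\Pr(\mathrm{SCI}\le0)\ge c_2/4>\delta_0$, which yields the first term.

For the second term, take $Q_\pi$ with $\pi=2\epsilon/\log(l/\epsilon)$, so that $I\ge\pi\log\frac l{4\epsilon}\ge\epsilon$. With probability at least $(1-\pi)^n\ge e^{-2\pi n}$ all samples coincide, and then $\mathrm{SCI}=0$. This exceeds $\delta$ for $n<\log(1/\delta)/(2\pi)$. □

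To illustrate, take the setting of Marx and Vreeken, with $\delta=0.05$ and a tolerance of $0.05$ bits. Since $km\ge2$ and $(1+\log321+\log40)/320<0.05\log2$, Theorem 2 shows that $n\ge320\,km$ samples suffice for every null and every $l$.

### 4.4 A Sharp Transition for the Type I Error

Last, we consider the rule $\mathrm{SCI}>0$ without any tolerance. Here the null has to be restricted. Indeed, let $m\ge2$ and $n\ge km\sqrt l$. By Eq. (10) with $M=l$, Theorem 2 and the Paley–Zygmund inequality, some null is rejected with probability at least $c$, however large $n$ is.

We therefore ask that no stratum is too rare and that no single value dominates a stratum. Let
$$
\lambda_*=\sqrt{\frac{l\log l}{4\kappa}}=\sqrt{\frac{l\log l}{6-4\log2}}.
$$

**Theorem 6** *Fix $\eta\in(0,\frac12]$ and let $l\to\infty$. The following limits are uniform over $k\ge l$, $m\ge1$, and the stated $n$ and $P$.*

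*(a) Let $P$ be a null with $P(x\mid z)\le1-\eta$, $P(y\mid z)\le1-\eta$ and $nP(z)\ge(1+\eta)k\lambda_*$ for all $x,y,z$. Then $\Pr(\mathrm{SCI}>0)\to0$.*

*(b) Let $P$ be uniform and $km\le n\le(1-\eta)km\lambda_*$. Then $\Pr(\mathrm{SCI}>0)\to1$.*

**Proof:** (a) We treat $T_X$ and $T_Y$ together. Let $T$ be either one, and let $b\in\{k,l\}$ be the domain size of the encoded variable. Each stratum then has $kl/b\le k$ cells.

Call a stratum *good* if $n_z\ge(1+\eta/2)k\lambda_*$ and $n_z^*\le(1-\eta/2)n_z$. By the inequalities of Chernoff and Hoeffding, a stratum is bad with probability at most $(k+1)e^{-c_\eta k}$. By Markov's inequality, at most $m/k$ strata are bad with probability $1-o(1)$. We condition on an assignment of the samples to cells for which this is the case.

Let $\mu_z$ be the sum of the expected redundancies over all cells of stratum $z$ except the picked largest one. We claim that for large $l$, every good stratum satisfies
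$$
\mu_z\ge c_\eta b\log l\qquad\text{and}\qquad\mu_z\ge(1+\eta/2)A_z.\tag{11}
$$

Take $\gamma=\eta/20$ in Lemma 3(b), and $l$ so large that $\tau b\ge2$. Call a cell other than the picked one *light* if its size is at most $\tau b$, and *heavy* otherwise. Let $N_1$ and $N_2$ be the total sizes of the light and the heavy cells, so that $N_1+N_2\ge\eta n_z/2$.

If $N_1\ge\eta n_z/4$, then $N_1/k\to\infty$. By the Cauchy–Schwarz inequality, the light cells give
$$
\mu_z\ge\frac{(1-\gamma)\kappa}b\Big(\frac{N_1^2}{kl/b}-N_1\Big)\ge(1-2\gamma)\frac{\kappa N_1^2}{kl}\ge c_\eta k\log l.\tag{12}
$$
Otherwise $N_2\ge\eta n_z/4$. By sub-additivity of $\log(1+s/b)$, the heavy cells then give $\mu_z\ge c_\eta b\log(1+N_2/b)\ge c_\eta b\log l$. This proves the first half of Eq. (11).

For the second half, suppose first that $N_1\ge(1-2\gamma)n_z$, and let $\lambda=n_z/k$. Eq. (12) gives $\mu_z\ge(1-6\gamma)\kappa k\lambda^2/l$. As the regret grows with the domain size, $A_z\le R_k(n_z)\le(1+o(1))\frac k2\log\lambda$. The function $\lambda^2/\log\lambda$ is increasing for $\lambda\ge2$, and
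$$
\frac{\kappa\lambda_*^2}l=\frac14\log l=(1+o(1))\frac12\log\lambda_*.\tag{13}
$$
Therefore $\mu_z/A_z\ge(1-6\gamma)(1+\eta/2)^2-o(1)\ge1+\eta/2$.

Suppose instead that $N_1<(1-2\gamma)n_z$, and let $h$ be the number of heavy cells. Then $(h+1)n_z^*\ge N_2+n_z^*>2\gamma n_z$, so Eq. (7) gives $A_z\le\frac b2\log\frac{h+1}{2\gamma}$. Each heavy cell contributes at least $c_\eta b$ to $\mu_z$. With the first half of Eq. (11), we get $\mu_z\ge c_\eta b(h+\log l)$. Hence $A_z/\mu_z\to0$ uniformly in $h$, and Eq. (11) is proved.

Now let $\mu=\sum_z\mu_z\ge c_\eta mb\log l$. The bad strata contribute at most $\frac mk\cdot\frac b2\log k=o(\mu)$ to $\sum_zA_z$. By Lemma 3, $\mathbb ED^*\le mb=o(\mu)$, $\mathbb EB'=\mu$, and $\operatorname{Var}B'\le Cb\mu=o(\mu^2)$. Thus Eq. (7) gives
$$
T\le\Big(\frac1{1+\eta/2}-1+o(1)\Big)\mu<0
$$
with probability $1-o(1)$. A union bound over $T_X$ and $T_Y$ proves (a).

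(b) Write $n=\lambda km$ with $1\le\lambda\le(1-\eta)\lambda_*$. Then $\mathbb ET_X$ is $m$ times Eq. (9). By Lemma 3(d) and the factorial moments of $N'$,
$$
l\,\mathbb Er_k(N')=\frac{\kappa k\lambda^2}l\Big(1+O\Big(\frac\lambda l+\frac1k\Big)\Big)=(1+o(1))\frac{\kappa k\lambda^2}l.
$$
Moreover, $N\ge\lambda k/2$ with probability $1-o(1)$.

If $\lambda\le l^{1/3}$, the displayed term is $o(k)$, while $\mathbb Er_k(N)\ge ck$ by Lemma 3(b). If $\lambda>l^{1/3}$, Lemma 3(a) gives $\mathbb Er_k(N)\ge(1-o(1))\frac k2\log\lambda$. By Eq. (13) and the monotonicity of $\lambda^2/\log\lambda$, the displayed term is at most $(1-\eta)^2+o(1)$ times as large. In both cases, $\mathbb ET_X\ge c_\eta km$.

The statistic $T_X$ is a signed sum of terms $s\log s$ and $R_k(s)$ over counts $s$. Their increments are at most $1+\log n$ and $\log k$, respectively. Replacing one sample thus changes $T_X$ by at most $C\log n$. The Efron–Stein inequality gives $\operatorname{Var}T_X\le Cn\log^2n$, which is $o((km)^2)$ because $n\le(km)^{5/3}$. Chebyshev's inequality completes the proof. □

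Among the nulls in (a) with uniform $Z$, the uniform distribution is hence asymptotically the hardest, and $km\lambda_*$ is the exact critical sample size.

### 4.5 Discussion

The results explain why the sample complexity of SCI appeared sub-linear in simulations under independence. On $k\times k\times k$ tables, false rejections on uniform data stop at order $k^{5/2}\sqrt{\log k}$ samples, and at order $k^2$ under a fixed small tolerance. Detecting every dependence of a fixed small strength takes order $k^3$ samples. Between these scales, acceptance by SCI is no evidence of independence. Theorem 6(b) also agrees with the observation of Silander et al. (2018) that factorized NML can select overly complex models on small samples.

For $k=l=m$, Bhattacharyya et al. (2021) distinguish $I=0$ from $I\ge\epsilon$ with the plug-in estimator using
$$
O\Big(\frac{k^3}\epsilon\log\frac k\delta\,\log\frac{k\log(1/\delta)}\epsilon\Big)
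$$
samples. By the proof of Theorem 5, the rule $\mathrm{SCI}>n\epsilon/2$ does so with $O\big((k^3\log\frac1\epsilon+\log\frac k\epsilon\log\frac1\delta)/\epsilon\big)$ samples. Both factors $\log k$ disappear from the leading term, and the cost of confidence becomes additive.

Our bounds are sharp for SCI, which does not make SCI optimal among all procedures. On large tables, dedicated testers need fewer samples for power (Canonne et al., 2018; Seyfried et al., 2025), and polynomial approximation estimates entropies from order $d/\log d$ samples (Jiao et al., 2015; Wu and Yang, 2016). For $n\ge(d\log d)^2$, however, SCI attains the minimax rate $\log l/\sqrt n$, since the two-point bound in Theorem 3 holds for every estimator.

## 5 Conclusion

We strengthened the $L_2$ consistency of SCI to matching bounds on its risk for all sample and domain sizes, with the exact constant wherever the risk vanishes. We further answered the question about its sample complexity, which is sub-linear in the table size for the type I error and linear for the type II error. Without a tolerance, the type I error has a sharp transition. We located it for large $l$, and leave its exact position for small $l$ to future work.

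## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 66.

Bhattacharyya, A., Gayen, S., Price, E., and Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow-Liu. *STOC*.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22.

Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*.

Fradelizi, M., Madiman, M., and Wang, L. (2016). Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*.

Friedman, N. and Yakhini, Z. (1996). On the sample complexity of learning Bayesian networks. *UAI*.

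Grünwald, P. (2007). *The Minimum Description Length Principle*. MIT Press.

Guo, F. R. and Richardson, T. S. (2021). Chernoff-type concentration of empirical probabilities in relative entropy. *IEEE Trans. Inf. Theory*, 67.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 61.

Kim, I., Neykov, M., Balakrishnan, S., and Wasserman, L. (2023). Conditional independence testing for discrete distributions: beyond $\chi^2$- and $G$-tests. arXiv:2308.05373.

Marx, A. and Vreeken, J. (2019). Testing conditional independence on discrete data using stochastic complexity. *AISTATS*. arXiv:1903.04829.

Mononen, T. and Myllymäki, P. (2008). Computing the multinomial stochastic complexity in sub-linear time. *PGM*.

Orlitsky, A. and Santhanam, N. P. (2004). Speaking of infinity. *IEEE Trans. Inf. Theory*, 50.

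Paninski, L. (2003). Estimation of entropy and mutual information. *Neural Computation*, 15.

Seyfried, J., Sen, S., and Tomamichel, M. (2025). Testing (conditional) mutual information. *COLT*.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.*, 23.

Silander, T., Leppä-aho, J., Jääsaari, E., and Roos, T. (2018). Quotient normalized maximum likelihood criterion for learning Bayesian network structures. *AISTATS*.

Silander, T., Roos, T., Kontkanen, P., and Myllymäki, P. (2008). Factorized normalized maximum likelihood criterion for learning Bayesian network structures. *PGM*.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.

Szpankowski, W. and Weinberger, M. J. (2012). Minimax pointwise redundancy for memoryless models over large alphabets. *IEEE Trans. Inf. Theory*, 58.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

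Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 62.

Zuk, O., Margel, S., and Domany, E. (2006). On the number of samples needed to learn the correct structure of a Bayesian network. *UAI*.

## A Extended Theory

Let $\psi(x)=e^{-x}-1+x\ge0$. We will use that
$$
x^2\le(2+K)\psi(x)\qquad\text{for }x\le K,\ K\ge0.\tag{14}
$$
For $x\le0$ this follows from $\psi(x)\ge x^2/2$, and for $x\ge0$ from $e^{-x}\ge(2-x)/(2+x)$.

### A.1 Proof of Lemma 1

**Proof:** We truncate the likelihood ratio, in the manner of Wong and Shen (1995). We have $\mathbb Ee^{-\iota}\le1$, so $\mathbb E\psi(\iota)\le J$. Further, $\mathbb Ee^\iota\le\mathbb E[1/P(Y\mid Z)]\le l$. Note that $\Lambda\ge1$, and let $F=e^{\theta\iota}-1-\theta\iota$.

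- If $\iota\le0$, the power series gives $F\le\theta^2\psi(\iota)$.
- If $0<\iota\le2\Lambda$, then $|\theta\iota|\le1$, and Eq. (14) gives $F\le\theta^2\iota^2\le4\Lambda\theta^2\psi(\iota)$.
- If $\iota>2\Lambda$, the power series and $|2\theta|\le1$ give $F\le4\theta^2e^{\iota/2}\le4\theta^2e^{\iota-\Lambda}$.

Hence $\mathbb EF\le4\Lambda J\theta^2+4J\theta^2\le8\Lambda J\theta^2$. The claim follows from $\log\mathbb Ee^{\theta\iota}\le\theta I+\mathbb EF$. □

### A.2 Proof of Lemma 2

**Proof:** We express the curvature as the variance of a potential, as in the varentropy bounds of Fradelizi et al. (2016). Substituting $G=su$ and $u=e^w$ in Eq. (2) gives
$$
e^{R_b(s)}=\frac{s^a}{\Gamma(a)}\int_{\mathbb R}e^{aw-v(w)}\,dw,\qquad v=s\big(u-\log(1+u)\big).
$$
Expectations now refer to the density proportional to $e^{aw-v}$. Differentiating in $s$,
$$
sR_b'(s)=a-\mathbb Ev,\qquad-s^2R_b''(s)=a-\operatorname{Var}v.
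$$

The derivatives of $v$ in $w$ are $v'=su^2/(1+u)$ and $v''=v'(2+u)/(1+u)$. Integration by parts gives $\mathbb E[(v'-a)h]=\mathbb Eh'$. Taking $h=1,v,v',u$ in turn,
$$
\mathbb Ev'=a,\quad\operatorname{Cov}(v,v')=a,\quad\operatorname{Var}v'=a+\mathbb E\frac{v'}{1+u}\le a+s,\quad\mathbb E[uv']=(a+1)\mathbb Eu.
$$

(a) The Cauchy–Schwarz inequality gives $\operatorname{Var}v\ge a^2/(a+s)$, which is the upper bound.

For a density proportional to $e^{-g}$ with $g''>0$, Brascamp and Lieb (1976) show that $\operatorname{Var}h\le\mathbb E[h'^2/g'']$. Hence $\operatorname{Var}v\le a-\mathbb E[v'/(2+u)]$. Since $u\le1+v'/s$, we have $\mathbb Eu\le1+a/s$, and so $\mathbb E[(2+u)v']\le4a(1+a/s)$. Using Cauchy–Schwarz again,
$$
-s^2R_b''(s)\ge\mathbb E\frac{v'}{2+u}\ge\frac{a^2}{\mathbb E[(2+u)v']}\ge\frac{as}{4(s+a)}.
$$

(b) We already noted that $R_b$ is increasing. Integrating $v''\le2v'$ from $-\infty$ gives $v\ge v'/2$, and so $\mathbb Ev\ge a/2$.

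(c) By (b), $R_b'$ vanishes at infinity. Integrating (a) gives $R_b'(s)\le\log(1+a/s)$, and hence $R_b(s)\le s\varphi(s/a)$. In particular $R_b(a)\le2a\log2$, and (b) yields $R_b(s)\le2a+\frac a2\log(1+s/a)$.

Conversely, $e^{-x}(1+x/s)^s\ge e^{-x^2/(2s)}$ for $x\ge0$. Restricting Eq. (2) to $G\le\sqrt{as}$ gives
$$
e^{R_b(s)}\ge e^{-a/2}\frac{(as)^{a/2}}{a!}\ge e^{-a/2}(s/a)^{a/2}.
$$
Together with $R_b\ge0$, this proves the lower bound. □

### A.3 Proof of Lemma 3

**Proof:** The case $s=0$ is trivial, so let $s\ge1$. We estimate the regret and $\mathbb ED$ separately.

Let $M_j=\mathbb E(s+G)^j$ and $\rho_j=M_{j+1}/M_j$, so that $R_b(s)=\sum_{j=0}^{s-1}\log(\rho_j/s)$. The gamma identity $\mathbb E[(G-a)h(G)]=\mathbb E[Gh'(G)]$ gives $\rho_0=s+a$ and $\rho_j=s+a+j(1-s/\rho_{j-1})$. By induction,
$$
s+a+\frac{ja}{s+a}\le\rho_j\le s+a+j.\tag{15}
$$
Now use $\sum_{j<s}(s-1+j)=\frac32s(s-1)$, $\frac a{s+a}\ge1-\frac sb$, and $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$. We obtain
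$$
0\le\frac{3s(s-1)}{2b}-\Big[R_b(s)-s\log\frac bs\Big]\le\frac{3s^2(s-1)}{b^2}.\tag{16}
$$

Next, let $\sigma=(s-1)/b$, $w_x=bp_x$ and $h_x=\mathbb E\log(1+\mathrm{Bin}(s-1,p_x))$. The count $N_x$ of symbol $x$ satisfies $\mathbb E[N_x\log N_x]=sp_xh_x$. Summing over the support of $p$,
$$
\mathbb ED=s\log\frac bs+s\sum_xp_x(h_x-\log w_x),\qquad h_x\le\min\{\sigma w_x\log2,\ \log(1+\sigma w_x)\}.\tag{17}
$$
The bounds on $h_x$ follow from $\log(1+j)\le j\log2$ for integers $j\ge0$, and from Jensen's inequality.

(a) Jensen's inequality bounds the sum in Eq. (17) by $\log(1+\sigma)$. This recovers the bound $\mathbb ED\le s\log(1+a/s)\le a$ of Paninski (2003). The rest is Lemma 2(c).

(b) Combining Paninski's bound with Eq. (15),
$$
r_b(s,p)\ge\sum_{j<s}\log\Big(1+\frac{ja}{(s+a)^2}\Big)\ge\frac{a\,s(s-1)}{4(s+a)^2}.\tag{18}
$$
For $s\ge\max\{2,\tau b\}$ this is at least $c_\tau b$. Using (a) when $s/b$ exceeds a large constant, we obtain the second case for any $\tau>0$.

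For the first case, let $t_0=1/(1+\gamma/2)$ and $\tau=\min\{\gamma/10,\ e^{t_0-1}-t_0\}>0$. Since $\sum_xp_x/w_x\le1$, the sum in Eq. (17) is at most
$$
\sum_xp_x\big[h_x-(\log w_x-1+1/w_x)\big],
$$
where the term in round brackets is non-negative.

If $w_x\le1+\gamma/2$, the square bracket is at most $(1+\gamma/2)\sigma\log2$. If $w_x>1+\gamma/2$, then $\sigma\le\tau\le e^{1/w_x-1}-1/w_x$, because $e^{t-1}-t$ decreases on $[0,1]$. This rearranges to $\log(1+\sigma w_x)\le\log w_x-1+1/w_x$, so the square bracket is at most zero. With Eq. (16),
$$
r_b(s,p)\ge\frac{s(s-1)}b\Big(\frac32-3\tau-\Big(1+\frac\gamma2\Big)\log2\Big)\ge(1-\gamma)\kappa\frac{s(s-1)}b.
$$

(c) If $s\le b$, then $B\le R_b(b)\le Cb$. Eqs. (14) and (4) give $\mathbb EB^2\le Cb\,\mathbb E\psi(B)\le Cb\,\mathbb EB$. If $s>b$, then $\operatorname{Var}B\le\mathbb ED^2\le Cb^2$, while $r_b(s,p)\ge cb$ by Eq. (18).

(d) The bound on $r_b(2)$ is Eq. (18). For uniform $p$, all $w_x=1$ and
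$$
\sigma\log2\ge h_x\ge\Pr\big(\mathrm{Bin}(s-1,1/b)\ge1\big)\log2\ge\max\{0,\sigma-\sigma^2/2\}\log2.
$$
The other two claims now follow from Eqs. (16) and (17). □

### A.4 Proof of Lemma 4

**Proof:** We first show that for all $t>0$,
$$
\varphi(t)-\varphi(t\sqrt l)\ge c\min\{\log l,\varphi(t)\}.\tag{19}
$$
For $t\ge1/2$, Eq. (3) bounds the left side from below by $(1-2^{-1/2})\log(1+t)/t\ge c\varphi(t)$. For $t<1/2$, we use $\log(1+u)\ge u/2$ on $[0,1]$ to get the lower bound $\frac12\log\min\{\sqrt l,1/t\}$. This suffices, as $\varphi(t)\le C\log(1/t)$ in this range.

Let $\nu=(n-1)/m\ge1000\sqrt l$. The variables $n_{Z_1}-1$, $n_{Y_1Z_1}-1$ and $n_{X_1Z_1}-1$ are binomial with means $\nu$, $\nu/l$ and $\nu/k'$. By Chebyshev's inequality and $4\sqrt x\le40+x/10$, the event
$$
n_{Z_1}\ge0.9\nu,\qquad n_{Y_1Z_1}\le41+1.1\nu/l,\qquad n_{X_1Z_1}\le41+1.1\nu/k'
$$
has probability at least $1-\frac1{10}-\frac2{16}>\frac34$.

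On this event, $n_{Z_1}$ is at least $\sqrt l$ times each of the other two counts. Moreover, both $t=n_{Y_1Z_1}/(k-1)$ and $t=n_{X_1Z_1}/(l-1)$ are at most $C\max\{1/l,n/d\}$. Since $\varphi(Cx)\ge\varphi(x)/C$ for $C\ge1$, and $\varphi(1/l)\ge\log l$, both satisfy $\varphi(t)\ge c\min\{\log l,\varphi(n/d)\}$. By Eq. (19), the first summands of $W_X$ and $W_Y$ in Theorem 1 are then both at least $c\min\{\log l,\varphi(n/d)\}$.

All summands are non-negative, and $4\Delta$ is at least the sum over $i$ of the smaller of the two $i$-th summands. The samples are exchangeable, so taking expectations proves the lemma. □

### A.5 Quotient SCI

The quotient version of the test encodes each tuple of variables as a single multinomial:
$$
\mathrm{SCI}_{\rm quo}=S(X,Z)+S(Y,Z)-S(X,Y,Z)-S(Z)=n\hat I-\Delta_{\rm quo}.
$$
Here $\Delta_{\rm quo}=R_d(n)-R_{km}(n)-R_{lm}(n)+R_m(n)$, with $R_1=0$.

**Theorem 7** *The upper bound of Theorem 3 and all of Theorem 4 also hold for $\mathrm{SCI}_{\rm quo}$.*

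**Proof:** The maximized likelihood of a sequence of pairs is at most that of its first coordinates. Hence $0\le R_{lb}(n)-R_b(n)\le n\log l$, and the error is at most $2\log l$. Further, $\mathrm{SCI}_{\rm quo}-L$ is a signed sum of four redundancies. Each is at most $n\varphi(n/d)$ and satisfies Eq. (4), so its $L_q$ norm is at most $n\varphi(n/d)+Cq$. With Eq. (1), this gives the upper bound.

For $b\le d\le n$, Lemma 2(c) and $b\log(d/b)\le d$ give $R_b(n)=\frac{b-1}2\log\frac nd+O(d)$. Thus $\Delta_{\rm quo}=\frac f2\log\frac nd+O(d)$, and Eq. (8) holds for every $P$ with $\frac f2\log\frac nd$ in place of $\bar\Delta$. Taking the supremum over $P$ completes the proof. □
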